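# How deep must the competing set be? Training-conditional coverage after conformal model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the smallest of $K$ split conformal sets built from the same $n$ points can lower coverage by order $\sqrt{\log K/n}$. The methods ModSel-CP and ModSel-CP-LOO of Liang, Zhu and Barber restore coverage on average over calibration sets. What do they restore on the calibration set that the user actually has? We show that both add only $O_P(\log^2K/n)$ to the coverage of the uncorrected set, uniformly over distributions and model classes, and we determine the worst-case tail of this gain up to constants. When $\log K=o(n^{1/3})$, a bias of the worst-case order therefore survives almost intact on most samples, and validity comes from rare, large corrections. We then give a remedy. ModSel-CP keeps the models that are one rank short of being selected. If it instead keeps those within $s$ ranks, the first $s$ moments of its conditional miscoverage are at most those of split conformal prediction with a single model. This yields a training-conditional guarantee with no data splitting and no dependence on the model class. For small tolerances, the depth it requires is optimal up to a factor $1/(1-\alpha)$.

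## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a pretrained model and a calibration set into a valid prediction set. When several models are available, one would like to use the model whose set is smallest. That choice favours models that happen to fit the calibration data, so the selected set undercovers (Yang and Kuchibhotla, 2024).

Liang et al. (2024) correct this bias without splitting the data. Their method ModSel-CP can be computed as a union: to the selected set it adds equally small sets from the *competing models*, those that one more data point could turn into the winner. Their second method, ModSel-CP-LOO, uses leave-one-out selection. Both guarantees average over calibration sets, whereas a user usually calibrates once and then makes many predictions.

One of their simulations suggests that the distinction matters. In their Appendix D, with two equally good predictors at distance 10 and $n=200$, the mean width is 13.66 for ModSel-CP and 12.45 for the uncorrected set. A second interval adds length 10 in that example. So the correction was applied in about 12% of the trials, and the uncorrected set was returned in the rest.

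With many models, one might expect competitors to be plentiful and the correction to be spread evenly over samples. We ask whether this happens and, if it does not, how far the set of competitors must be extended.

**Main contributions.** First, we determine up to constants the worst-case probability that either method adds a given amount of coverage. A correction of order $\sqrt{\log K/n}$ can occur with non-vanishing probability only when $\log K$ is at least of order $n^{1/3}$. Second, for unrestricted classes, we show that ModSel-CP can undercover nearly as often as marginal validity permits, although its coverage is unlikely to be very close to zero. Third, we show that a deeper competing set gives a training-conditional guarantee for every model class, and we prove a nearly matching lower bound on the depth.

**Organization.** Section 2 defines the methods and the question. Section 3 studies the two existing methods, and Section 4 studies the deeper competing set. Section 5 discusses related work. Proofs are in the appendices.

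## 2 Problem formulation

### 2.1 Background: conformal model selection

Let $Z_i=(X_i,Y_i)$, let $\mathcal D_n=(Z_1,\dots,Z_n)$ be the calibration set, and let $\{S^\lambda:\lambda\in\Lambda\}$ be pretrained scores. Fix $\alpha\in(0,1)$ and write
$$K=|\Lambda|\in[2,\infty),\qquad L=\log K,\qquad k=\lceil(1-\alpha)(n+1)\rceil\le n .$$
A loss $\mathcal L(\lambda,q)$ measures the size of the band $\{z:S^\lambda(z)\le q\}$. We assume the following throughout.

**Assumption 2.1.** The $Z_i$ are i.i.d. from $P$, and each $S^\lambda(Z_1)$ has a continuous distribution. The loss is strictly increasing in $q$ and does not depend on the calibration or test features. Ties between models are broken by a fixed order on $\Lambda$.

This covers the residual score $|y-f_\lambda(x)|$ with interval width as the loss, which is the setting of Theorem 4.2 of Liang et al. (2024). It also allows sizes to be averaged over a separate set of features. All our examples use the residual score.

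Replacing $S^\lambda$ by $\mathcal L(\lambda,S^\lambda)$ changes none of the methods below, so we take $\mathcal L(\lambda,q)=q$. *Selecting* a model on a sample then means choosing the model whose $k$th smallest score is least. Let $S^\lambda_{(j)}$ be the $j$th smallest calibration score of model $\lambda$. Let $\hat\lambda$ be the model selected on $\mathcal D_n$, and put $\hat q=S^{\hat\lambda}_{(k)}$.

Given a candidate point $z_{n+1}=(x,y)$, the three methods decide whether to keep $y$ as follows.

- **YK-baseline** keeps $y$ if $S^{\hat\lambda}(x,y)\le\hat q$.
- **ModSel-CP** selects a model on all $n+1$ points. It keeps $y$ if the score of $z_{n+1}$ under that model is at most the $k$th smallest of the $n+1$ scores.
- **ModSel-CP-LOO** gives each point $i\le n+1$ its score $V_i$ under the model selected on the other $n$ points. It keeps $y$ if $V_{n+1}$ is at most the $k$th smallest of $V_1,\dots,V_n$.

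### 2.2 The coverage criterion

The training-conditional coverage of a method is
$$\operatorname{cov}=\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\mid\mathcal D_n\}.$$
We mark the three methods by the subscripts YK, MS and LOO.

**Definition 2.2 (Coverage gain).** The gains of the two corrected methods are
$$G_{\rm MS}=\operatorname{cov}_{\rm MS}-\operatorname{cov}_{\rm YK},\qquad G_{\rm LOO}=\operatorname{cov}_{\rm LOO}-\operatorname{cov}_{\rm YK}.$$

Both gains are nonnegative, and both have mean equal to the selection bias (see Appendix A):
$$\mathbb E\,G_{\rm MS}=\mathbb E\,G_{\rm LOO}=\frac k{n+1}-\mathbb E\operatorname{cov}_{\rm YK}.\tag{1}$$

> **Main aim:** Determine how the gain is distributed over calibration sets, and find a correction that works on most calibration sets, whatever the model class.

### 2.3 Existing guarantees

For a single model, the conditional miscoverage of split conformal prediction has the $\mathrm{Beta}(n+1-k,k)$ distribution (Vovk, 2012). A union bound over models, as in Yang and Kuchibhotla (2024), gives
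$$1-\operatorname{cov}_{\rm YK}\le\alpha+\sqrt{\log(2K/\delta)/(2n)}\quad\text{with probability at least }1-\delta.\tag{2}$$
The corrected methods inherit (2). Their marginal validity also gives, by Markov's inequality,
$$\mathbb P\{1-\operatorname{cov}\ge\beta\}\le\alpha/\beta.\tag{3}$$
The first bound makes no use of the correction. The second says little when $\beta$ is near $\alpha$.

## 3 Conditional coverage of ModSel-CP and ModSel-CP-LOO

From here on, $c$ and $C$ denote positive constants that depend only on $\alpha$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

### 3.1 The size of the correction

Define
$$\psi(\varepsilon)=\min\left\{1,\ \frac{L}{\sqrt{n\varepsilon}},\ \frac1\varepsilon\sqrt{\frac Ln}\right\}.$$

**Theorem 3.1 (Tail of the gain).** *Let $G$ be either $G_{\rm MS}$ or $G_{\rm LOO}$.*

*(a) For every distribution, every class of $K$ models and every $\varepsilon\in(0,1]$,*
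$$\mathbb P\{G\ge\varepsilon\}\le C\psi(\varepsilon).$$

*(b) If $L\le cn$ and $C/n\le\varepsilon\le c$, there are a distribution and $K$ models for which*
$$\mathbb P\{G\ge\varepsilon\}\ge c\,\psi(\varepsilon).$$

In particular, $G\le CL^2/(n\delta^2)$ with probability at least $1-\delta$. This requires no gap between the models and no agreement between their predictions. For fixed $K$, the gain is $O_P(1/n)$, although its mean can be of order $n^{-1/2}$.

The theorem also locates a threshold. Take $\varepsilon$ to be a small constant times $\sqrt{L/n}$, the order of the worst-case bias. Then
$$\psi(\varepsilon)\asymp\min\{1,(L^3/n)^{1/4}\}.$$
A correction of this size has vanishing probability in every problem when $L=o(n^{1/3})$. It can have constant probability once $L\gtrsim n^{1/3}$.

To see the effect on coverage, consider the *pure-noise problem*: $Y=0$, $X$ is uniform on $[0,1]^K$, and $f_\lambda(X)$ is the $\lambda$th coordinate of $X$.

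**Corollary 3.2.** *In the pure-noise problem, if $K\to\infty$ and $L=o(n^{1/3})$, then all three methods satisfy*
$$\operatorname{cov}=1-\alpha-(1+o_P(1))\sqrt{2\alpha(1-\alpha)L/n}.$$

Here both marginally valid methods undercover with probability tending to one. To first order, they undercover by as much as the baseline.

The idea behind Theorem 3.1(a) is that a point is gained only if it changes the selected model. Frequent changes between two nearby bands would make the selected band overfit the region where they differ. A convex potential lets us compare every band with a mixture of its neighbours, at squared $L^2(P)$ distance $O(\varepsilon L)$. The overfit relative to that mixture is only $O(L\sqrt{\varepsilon/n})$, and this bounds the mean gain from changes of size at most $\varepsilon$.

### 3.2 Arbitrarily large model classes

When $L$ is of order $n$ or more, (2) can be vacuous. The next result describes ModSel-CP without any restriction on $K$.

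**Theorem 3.3.**

*(a) For every distribution, every model class and every $\gamma\in[0,1]$,*
$$\mathbb P\{\operatorname{cov}_{\rm MS}\le\gamma\}\le\frac{2\gamma}{(1-\alpha)^2}.$$

*(b) Let $m$ be a prime power with $\alpha m<1$. There is a sequence of problems for which*
$$1-\operatorname{cov}_{\rm MS}=\alpha m\,(1-m^{-R_n})+o_P(1),$$
*where $R_n$ is a nonnegative random integer with $\mathbb P\{R_n=0\}\to\prod_{i\ge1}(1-m^{-i})$.*

For general full conformal algorithms, coverage can be nearly zero with probability nearly $\alpha$ (Bian and Barber, 2023). Part (a) shows that width minimization rules this out.

Part (b) shows that severe failures remain possible. Take $\alpha=0.1$ and $m=9$. In the limit, coverage is at most 20% on 12.3% of calibration sets, while (3) allows at most 12.5%.

## 4 A deeper competing set

For an integer $1\le s<k$, define the competing set of *depth $s$* and its prediction set by
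$$\mathcal M_s=\{\lambda:S^\lambda_{(k-s)}\le\hat q\},\qquad \widehat C_s(x)=\bigcup_{\lambda\in\mathcal M_s}\{y:S^\lambda(x,y)\le\hat q\}.$$
Write $\operatorname{cov}_s$ for its conditional coverage. Every set in the union uses the uncorrected threshold $\hat q$, and computing $\mathcal M_s$ requires two order statistics per model.

The case $s=1$ is the formula that Liang et al. (2024, Theorem 3.2) use to implement ModSel-CP. It contains the ModSel-CP set, and the two have the same coverage if distinct models almost surely give distinct scores.

### 4.1 Theoretical guarantee

**Theorem 4.1 (Depth $s$ controls $s$ moments).** *For every distribution, every model class and every $1\le j\le s$,*
$$\mathbb E\big[(1-\operatorname{cov}_s)^j\big]\le\prod_{i=1}^j\frac{n-k+i}{n+i}.\tag{4}$$
*Consequently, for $\delta\in(0,1)$ and $s\ge\sqrt{2\alpha n\log(1/\delta)/(1-\alpha)}$, with probability at least $1-\delta$,*
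$$1-\operatorname{cov}_s\le\alpha\exp\sqrt{\frac{2(1-\alpha)\log(1/\delta)}{\alpha n}}.\tag{5}$$

The right side of (4) is the $j$th moment of $\mathrm{Beta}(n+1-k,k)$, the miscoverage distribution for a single model. The marginal validity of $\widehat C_1$ is the case $j=s=1$.

To first order, the bound (5) is
$$\alpha+\sqrt{2\alpha(1-\alpha)\log(1/\delta)/n}.$$
This is Bernstein's bound for one model, so the $\log K$ in (2) has disappeared. For example, with $n=1000$ and $\alpha=0.1$, depth 26 gives miscoverage below 12.7% with probability at least 95%, however many models were compared.

### 4.2 How much depth is necessary?

Let $\Pi_{n,s}(\beta)$ be the supremum of $\mathbb P\{1-\operatorname{cov}_s\ge\beta\}$ over all distributions and model classes.

**Theorem 4.2.** *For fixed $s\ge1$ and $\beta\in(\alpha,1)$,*
$$\left(\frac\alpha\beta\cdot\frac{1-\beta}{1-\alpha}\right)^s\le\liminf_{n\to\infty}\Pi_{n,s}(\beta)\le\limsup_{n\to\infty}\Pi_{n,s}(\beta)\le\left(\frac\alpha\beta\right)^s .$$

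Suppose we want miscoverage below $\alpha+\varepsilon$ with probability $1-\delta$, for all model classes and all large $n$. Taking logarithms shows that, as $\varepsilon\to0$, the smallest sufficient depth $s^*$ satisfies
$$(1-\alpha-o(1))\,\frac{\alpha\log(1/\delta)}{\varepsilon}\le s^*\le(1+o(1))\,\frac{\alpha\log(1/\delta)}{\varepsilon}.$$
The lower bound at $s=1$ also applies to ModSel-CP itself. It shows that the linear dependence on $\gamma$ in Theorem 3.3(a) is optimal.

### 4.3 Width

For the residual score, let $Q_\tau(\lambda)$ be the $\tau$-quantile of $S^\lambda(Z_1)$. Following Liang et al. (2024), define
$$\Lambda_*(\Delta)=\Big\{\lambda:Q_{1-\alpha-\Delta}(\lambda)\le\min_{\mu}Q_{1-\alpha+\Delta}(\mu)\Big\},\qquad\kappa(\Delta;x)=\max_{\lambda,\mu\in\Lambda_*(\Delta)}|f_\lambda(x)-f_\mu(x)|.$$
Their width argument extends directly to depth $s$.

**Proposition 4.3.** *Suppose $\Delta=\sqrt{\log(2K/\delta)/(2n)}+(s+2)/n$ is less than $\min\{\alpha,1-\alpha\}$. With probability at least $1-\delta$, for all $x$,*
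$$\widehat C_s(x)\subseteq f_{\hat\lambda}(x)\pm\big(\hat q+\kappa(\Delta;x)\big).$$

The smallest depth allowed in (5) changes $\Delta$ by at most a constant factor compared with $s=1$. So when nearly optimal models make similar predictions, the deeper set retains the same form of width guarantee. Without such a condition it can be much wider than ModSel-CP.

## 5 Discussion and related work

### 5.1 Related literature

**Selection in conformal prediction.** The methods analysed in Section 3, and the competing set of depth one, are due to Liang et al. (2024). Yang and Kuchibhotla (2024) and Zeng et al. (2025) bound selection bias in terms of the complexity of the model class. Hegazy et al. (2025) obtain marginal guarantees from stable randomized selection. Liang and Barber (2025) derive training-conditional guarantees from algorithmic stability. Theorem 4.1 needs neither a complexity bound nor stability.

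**Near-ties between empirical minimizers.** Caponnetto and Rakhlin (2006) show that the diameter of the set of almost-minimizers of empirical risk over a Donsker class tends to zero. Rubinstein and Simma (2012) obtain $n^{-1/2}$ stability rates for fixed finite classes with several risk minimizers. Belloni et al. (2024) bound the probability of near-ties between Gaussian maxima, and Beier and Vöcking (2006) study related gaps in constrained optimization with independent coefficients. Theorem 3.1 concerns minimization of an empirical quantile under arbitrary dependence between models. It controls the union of all competitors, with sharp dependence on $K$ and $\varepsilon$.

**Sources of the proof ideas.** Computing a moment of a violation probability by adding fresh points is a device from scenario optimization (Campi and Garatti, 2008). The set $\mathcal M_s$ is a rank-based version of a Rashomon set (Fisher et al., 2019). Lemma B.3 is in the spirit of covariance formulas for optimism (Efron, 2004). The potential in Lemma B.4 was suggested by low-diameter decompositions (Linial and Saks, 1993). The proof of Theorem 3.3(a) is a Cauchy–Schwarz count of the kind used by Moon and Moser (1962).

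### 5.2 Conclusions and future directions

Restoring symmetry in one test point corrects the first moment of the conditional miscoverage, and may do almost nothing on a typical sample. Each further rank of depth controls one more moment.

Several questions remain open. We have not closed the gap in Theorem 4.2; at depth one, Theorem 3.3(b) shows that its lower bound is not always attained. The constants in Theorem 3.1 are not optimized, so it gives no numerical prediction for small $n$. Finally, our results do not cover losses that are averaged over the calibration features themselves.

## Appendix A. Preliminaries: bands and tie-breaking

A *threshold* is a pair $(t,\lambda)$, and thresholds are ordered lexicographically. The threshold $(t,\lambda)$ defines the *band* $B=\{z:S^\lambda(z)\le t\}$. We treat the threshold as part of the band, so equal bands have equal thresholds. For a model $\mu$, put
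$$B[\mu]=\{z:(S^\mu(z),\mu)\le(t,\lambda)\}.$$
Write $d(B,B')=P(B\triangle B')$ and $Pf=\int f\,dP$, and let $P_n$ be the empirical measure of $\mathcal D_n$.

Let $A^\lambda_{n,k}$ be the band with threshold $(S^\lambda_{(k)},\lambda)$. Let $A_{n,k}$ be the one among these with the smallest threshold. Almost surely, scores of distinct sample points are distinct, even across models. Each $A^\lambda_{n,k}$ then contains exactly $k$ sample points. We abbreviate
$$A=A_{n,k},\qquad A^-=A_{n,k-1},\qquad A^+=A_{n+1,k},\qquad Z=Z_{n+1}.$$
YK-baseline covers if and only if $Z\in A$. ModSel-CP covers if and only if $Z\in A^+$.

Call $\mu$ *$s$-close* if $A[\mu]$ contains at least $k-s$ points of $\mathcal D_n$. We use three facts.

**(F1)** *If $Z\notin A^+$, then $A^+=A$. In particular, $Z\in A$ implies $Z\in A^+$.*

Deleting $Z$ leaves the winning threshold unchanged and can only raise the others.

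**(F2)** *If $Z\in A^-$, then $A^+=A^-$.*

For every model, the $k$th of the $n+1$ scores is at least the $(k-1)$th of the first $n$. Equality holds for the model of $A^-$.

**(F3)** *$Z\in A^+$ if and only if $Z\in A[\mu]$ for some 1-close $\mu$.*

If $\mu$ is the model of $A^+$, then $A^+\subseteq A[\mu]$, so $\mu$ is 1-close. This proves one direction. Conversely, suppose $\mu$ is 1-close and $Z\in A[\mu]$. If $Z\in A$, apply (F1). Otherwise $\mu\ne\hat\lambda$, and the new threshold of $\mu$ is strictly below that of $A$. Then $A^+\ne A$, and (F1) gives $Z\in A^+$.

**The leave-one-out method.** For $i\le n+1$, let $A^{(i)}$ be the band selected from the $n$ points other than $Z_i$. Define
$$J_{\rm YK}=\{i:Z_i\in A^{(i)}\},\qquad J_{\rm MS}=\{i:Z_i\in A^+\},$$
and let $J_{\rm LOO}$ index the $k$ smallest of $V_1,\dots,V_{n+1}$. Each method covers exactly when $n+1$ belongs to its index set.

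By (F1), $J_{\rm YK}\subseteq J_{\rm MS}$. Let $t'$ be the $(k+1)$th smallest of the $n+1$ scores under the model of $A^+$. Every $A^{(i)}$ has numerical threshold at most $t'$, so $V_i\le t'$ for $i\in J_{\rm YK}$. By (F1), $V_j\ge t'$ for the $n+1-k$ indices $j\notin J_{\rm MS}$. The $V_i$ are distinct, so $J_{\rm YK}\subseteq J_{\rm LOO}$.

Both $J_{\rm MS}$ and $J_{\rm LOO}$ have $k$ elements. Exchangeability now gives (1). More generally, for any event $\mathcal G$ that is symmetric in the $n+1$ points,
$$\mathbb P\{n+1\in J_{\rm LOO}\setminus J_{\rm YK},\ \mathcal G\}=\mathbb P\{Z\in A^+\setminus A,\ \mathcal G\}.\tag{6}$$

## Appendix B. Proofs for the results in Section 3

### B.1 Lemmas for the upper bound

We may assume that $n$ is large, since otherwise Theorem 3.1(a) holds by increasing $C$. The arguments of Sections B.1 and B.2 apply to any pair $(n,k)$ with $k=(1-\alpha)n+O(1)$, and we use them at a bounded number of neighbouring pairs.

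A *family* is a nonrandom measurable assignment of a function $f_B$, with values in $[0,1]$, to each band $B$.

**Lemma B.1.** *Given at most $2K$ families, there is a function $\xi\ge1/n$ of $\mathcal D_n$ with $\mathbb E\xi\lesssim L/n$ such that, for each family and each model $\mu$,*
$$|(P_n-P)f_A|\le\sqrt{\xi Pf_A^2}+\xi,\qquad|P(A)-k/n|\le\sqrt\xi,\qquad P(A^\mu_{n,k}\setminus A^\mu_{n,k-2})\le\xi.$$
*In particular,*
$$Pf_A\le2P_nf_A+3\xi,\qquad P_nf_A\le2Pf_A+2\xi.\tag{7}$$

*Proof.* Fix $\lambda$, and put $B=A^\lambda_{n,k}$ and $\theta=P(B)$. Let $1\le\gamma\le cn$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $|\theta-k/n|\le\sqrt{\gamma/n}$ except with probability $2e^{-\gamma}$. On this event $\theta$ is bounded away from 0 and 1.

Given $B$, the unordered sample consists of one boundary point, $k-1$ independent draws from $P(\cdot\mid B)$, and $n-k$ independent draws from $P(\cdot\mid B^c)$. The boundary point contributes at most $1/n$ to $P_nf_B$. The other points contribute a term with conditional mean
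$$\frac{k-1}{n\theta}P(f_B1_B)+\frac{n-k}{n(1-\theta)}P(f_B1_{B^c}),$$
which is within $C\sqrt{\gamma/n}\,Pf_B$ of $Pf_B$. Each of these points has $f_B$-value with second moment at most $CPf_B^2$. Bernstein's inequality therefore gives
$$|(P_n-P)f_B|\lesssim\sqrt{\gamma Pf_B^2/n}+\gamma/n$$
except with a further probability $2e^{-\gamma}$.

The mass $P(A^\lambda_{n,k}\setminus A^\lambda_{n,k-2})$ is a sum of two $\mathrm{Beta}(1,n)$ spacings. It is at most $2\gamma/n$ except with probability $2e^{-\gamma}$.

Let $\xi\ge1/n$ be the smallest value for which the three stated inequalities hold. They are trivial for $\xi\ge1$. A union bound over models and families gives $\mathbb P\{\xi>C\gamma/n\}\le CK^2e^{-\gamma}$ for all $\gamma\ge1$, so $\mathbb E\xi\lesssim L/n$. Finally, (7) follows from $\sqrt{\xi Pf_A^2}\le(\xi+Pf_A)/2$. ∎

Together with (1), the lemma gives
$$\mathbb E\,G_{\rm MS}=\mathbb E\,G_{\rm LOO}\lesssim\sqrt{L/n}.\tag{8}$$

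**Lemma B.2.** *For any measurable function $h$ from bands to $[0,1]$, the numbers $\mathbb Eh(A)$, $\mathbb Eh(A^-)$ and $\mathbb Eh(A^+)$ differ by at most $C\sqrt{L/n}$.*

*Proof.* By exchangeability, (F1) and (F2),
$$\Big(1-\frac k{n+1}\Big)\mathbb Eh(A^+)=\mathbb E[h(A^+);Z\notin A^+]\le\mathbb E[h(A)(1-P(A))],$$
$$\frac k{n+1}\,\mathbb Eh(A^+)=\mathbb E[h(A^+);Z\in A^+]\ge\mathbb E[h(A^-)P(A^-)].$$
By Lemma B.1, both $P(A)$ and $P(A^-)$ have mean absolute distance at most $C\sqrt{L/n}$ from $k/(n+1)$. This gives one direction of each comparison with $\mathbb Eh(A^+)$. Replacing $h$ by $1-h$ gives the other. ∎

**Lemma B.3.** *Suppose a family satisfies $Pf_B^2\le v$ for all $B$, where $v\ge L/n$. Then each of*
$$T_1=\mathbb E[f_A(Z);Z\in A^+\setminus A],\qquad T_2=\mathbb E[f_{A^+}(Z);Z\in A^+\setminus A^-],\qquad T_3=\mathbb E\,P(f_A1_{A\triangle A^-})$$
*is at most $C\sqrt{vL/n}$.*

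*Proof.* By (F1) and exchangeability,
$$T_1=\mathbb E[f_A(Z);Z\notin A]-\mathbb E[f_{A^+}(Z);Z\notin A^+]=\mathbb E\,P(f_A1_{A^c})-\mathbb E\,P_{n+1}(f_{A^+}1_{(A^+)^c}).$$
Similarly, by (F2),
$$T_2=\mathbb E\,P_{n+1}(f_{A^+}1_{A^+})-\mathbb E\,P(f_{A^-}1_{A^-}).$$
Replacing $P_{n+1}$ by $P$ costs at most $C\sqrt{vL/n}$, by Lemma B.1. The remaining differences are of the same order by Lemma B.2, since $Pf_B\le\sqrt v$.

We split $T_3$ into two parts. By (F2), the contribution of $A^-\setminus A$ is at most $T_1$.

For $A\setminus A^-$, let $\mu$ be the model of $A^-$. Then $A^-\subseteq A[\mu]\subseteq A^\mu_{n,k}$. Lemma B.1, applied to the $K$ families $f_B1_{B\setminus B[\nu]}$ with $\nu\in\Lambda$, gives
$$P(f_A1_{A\setminus A^-})\le P(f_A1_{A\setminus A[\mu]})+\xi\le2P_n(f_A1_{A\setminus A^-})+4\xi.$$
By (F1) at $(n-1,k-1)$, $Z_n\notin A^-$ implies $Z_n\notin A_{n-1,k-1}$. Hence
$$\mathbb E\,P_n(f_A1_{A\setminus A^-})=\mathbb E[f_A(Z_n);Z_n\in A\setminus A^-]\le\mathbb E[f_{A_{n,k}}(Z_n);Z_n\in A_{n,k}\setminus A_{n-1,k-1}].$$
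The last expression is $T_2$ at $(n-1,k)$, which we have already bounded. ∎

We now construct the family to which Lemma B.3 will be applied.

**Lemma B.4 (A convex potential).** *For each $\varepsilon\in(0,1]$ there are a family $f_B$ and numbers $\varphi(B)$ such that, for all bands $B$ and $B'$:*

1. *$Pf_B^2\lesssim\varepsilon L$ and $|\varphi(B)|\lesssim\varepsilon L$;*
2. *$\varphi(B')-\varphi(B)+P(f_B1_{B\triangle B'})\ge\frac18\min\{d(B,B'),\varepsilon\}$;*
3. *if $d(B,B')\le\varepsilon$, then $f_B+f_{B'}\ge\frac34$ on $B\triangle B'$.*

*Proof.* Let $F_\mu$ be the distribution function of $S^\mu(Z_1)$. For $0\le j\le\lfloor1/\varepsilon\rfloor$, put
$$N_{\mu,j}=\{z:F_\mu(S^\mu(z))\le j\varepsilon\}.$$
These sets are nested in $j$ and have mass $j\varepsilon$.

For a probability vector $w$ on the pairs $(\mu,j)$, let $u_w=\sum w_{\mu,j}1_{N_{\mu,j}}$, and let $H(w)$ be the entropy of $w$. With norms and inner products in $L^2(P)$, define
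$$\varphi(B)=\min_w\Big\{\tfrac12\|1_B-u_w\|^2-\varepsilon H(w)\Big\}.$$
The minimizer $w_B$ is unique, has full support, and depends continuously on $1_B$. Put $g_B=1_B-u_{w_B}$ and $f_B=|g_B|$.

**Property 1.** Let $v=\|g_B\|^2$ and $j_0=\lfloor P(B)/\varepsilon\rfloor$. If $\lambda$ is the model of $B$, the point mass at $(\lambda,j_0)$ shows that
$$\varphi(B)=v/2-\varepsilon H(w_B)\le\varepsilon/2.\tag{9}$$

Fix a model $\mu$ and an integer $m\ge1$. Suppose $w_B$ gives total weight $a>0$ to the pairs $(\mu,j)$ with $j>j_0+m$. Then $f_B\ge a$ on $N_{\mu,j_0+m+1}\setminus B$, a set of mass at least $m\varepsilon$. Hence $a\le\sqrt{v/(m\varepsilon)}$. The set $B\setminus N_{\mu,j_0-m}$ gives the same bound for the pairs with $j\le j_0-m$.

Let $J$ be the second coordinate of a draw from $w_B$. Summing over $\mu$ gives $w_B\{|J-j_0|>m\}\le2K\sqrt{v/(m\varepsilon)}$. Since $\sum m^{-5/4}<\infty$,
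$$\mathbb E_{w_B}(1+|J-j_0|)^{1/4}\lesssim1+K\sqrt{v/\varepsilon}.$$
Apply Gibbs' inequality with reference weights proportional to $(1+|j-j_0|)^{-2}$, and then Jensen's inequality:
$$H(w_B)\le L+C+2\,\mathbb E_{w_B}\log(1+|J-j_0|)\le CL+4\log(1+v/\varepsilon).$$
By (9), $v/\varepsilon\le CL+8\log(1+v/\varepsilon)$. So $v\lesssim\varepsilon L$ and $H(w_B)\lesssim L$, which proves Property 1.

**An identity.** The first-order condition for $w_B$ says that
$$\varepsilon\log(w_B)_{\mu,j}=\langle g_B,1_{N_{\mu,j}}\rangle+\text{constant}.$$
It follows that
$$\varepsilon H(w_B)-\varepsilon H(w_{B'})=\varepsilon\,\mathrm{KL}(w_{B'}\|w_B)+\langle g_B,u_{w_{B'}}-u_{w_B}\rangle.$$
Add to this the expansion
$$\tfrac12\|g_{B'}\|^2-\tfrac12\|g_B\|^2=\langle g_B,g_{B'}-g_B\rangle+\tfrac12\|g_{B'}-g_B\|^2.$$
The two inner products sum to $\langle g_B,1_{B'}-1_B\rangle$. This equals $-P(f_B1_{B\triangle B'})$, because $g_B\ge0$ on $B$ and $g_B\le0$ off $B$. We obtain
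$$\varphi(B')-\varphi(B)+P(f_B1_{B\triangle B'})=\tfrac12\|g_{B'}-g_B\|^2+\varepsilon\,\mathrm{KL}(w_{B'}\|w_B).\tag{10}$$

**Properties 2 and 3.** Write $d=d(B,B')$, and let $\tau$ be the total variation distance between $w_B$ and $w_{B'}$. Since $|u_{w_B}-u_{w_{B'}}|\le\tau$ everywhere,
$$f_B+f_{B'}=|g_{B'}-g_B|\ge1-\tau\quad\text{on }B\triangle B'.\tag{11}$$
By (11) and Pinsker's inequality, the right side of (10) is at least $\frac12(1-\tau)^2d+2\varepsilon\tau^2$. Considering the cases $\tau\le\frac12$ and $\tau>\frac12$ gives Property 2.

Adding (10) to the same identity with $B$ and $B'$ exchanged gives
$$\|g_{B'}-g_B\|^2+4\varepsilon\tau^2\le P(|g_{B'}-g_B|1_{B\triangle B'})\le\|g_{B'}-g_B\|^2+d/4.$$
If $d\le\varepsilon$, then $\tau\le\frac14$, and (11) gives Property 3. ∎

### B.2 Proof of Theorem 3.1(a)

The third term of $\psi$ follows from (8) and Markov's inequality. It remains to prove the bound $CL/\sqrt{n\varepsilon}$, for which we may assume $\varepsilon\ge1/n$.

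**Step 1: the gain from small changes.** We claim that, for every $\varepsilon\ge1/n$,
$$\mathbb P\{Z\in A^+\setminus A,\ d(A^+,A)\le\varepsilon\}\lesssim L\sqrt{\varepsilon/n}.\tag{12}$$
If $\varepsilon\ge\min\{1,1/L\}$, this follows from (8). Otherwise take the family from Lemma B.4. Lemma B.3 gives $T_1+T_2+T_3\lesssim L\sqrt{\varepsilon/n}$.

On the event in (12), Property 3 gives $f_A(Z)+f_{A^+}(Z)\ge\frac34$. So the part of this event on which $Z\notin A^-$ has probability at most $\frac43(T_1+T_2)$.

On the remaining part, $A^+=A^-$ by (F2). By Property 2, its probability is at most
$$\mathbb E\min\{d(A,A^-),\varepsilon\}\le8\big(\mathbb E\varphi(A^-)-\mathbb E\varphi(A)+T_3\big).$$
By Property 1 and Lemma B.2, the difference of the potentials is at most $C\varepsilon L\sqrt{L/n}$. Since $\varepsilon L\le1$, this proves (12).

**Step 2: distances between competing bands.** For $s\in\{1,2\}$, let
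$$r_s=\max_{\mu\ s\text{-close}}P(A[\mu]\setminus A).$$
From now on, $\xi$ is the variable from Lemma B.1 for the $2K$ families $1_{B\setminus B[\mu]}$ and $1_{B[\mu]\setminus B}$.

Let $B$ be any band whose threshold is at most that of $A$ and which contains at least $k-s$ points of $\mathcal D_n$. We claim that
$$d(B,A)\le5r_s+12\xi.\tag{13}$$
The model $\mu$ of $B$ is $s$-close, and $A^\mu_{n,k-2}\subseteq B\subseteq A[\mu]\subseteq A^\mu_{n,k}$. Hence $d(B,A[\mu])\le\xi$. Counting sample points gives
$$P_n(A\setminus A[\mu])\le P_n(A[\mu]\setminus A)+2/n.$$
By (7), $P(A\setminus A[\mu])\le4r_s+11\xi$. Adding $P(A[\mu]\setminus A)\le r_s$ proves (13).

**Step 3: ModSel-CP.** By (F3), $r_1\le G_{\rm MS}$. So (13) gives $d(A^+,A)\le5G_{\rm MS}+12\xi$. Recall that $G_{\rm MS}=\mathbb P\{Z\in A^+\setminus A\mid\mathcal D_n\}$. For $\ell\ge\varepsilon$, (12) therefore gives
$$\ell\,\mathbb P\{\ell\le G_{\rm MS}<2\ell,\ \xi\le\varepsilon\}\le\mathbb P\{Z\in A^+\setminus A,\ d(A^+,A)\le22\ell\}\lesssim L\sqrt{\ell/n}.$$
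Divide by $\ell$ and sum over $\ell=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Since $\mathbb P\{\xi>\varepsilon\}\lesssim L/(n\varepsilon)\le L/\sqrt{n\varepsilon}$, we obtain
$$\mathbb P\{G_{\rm MS}\ge\varepsilon\}\lesssim L/\sqrt{n\varepsilon}.\tag{14}$$

**Step 4: models two ranks behind.** We next show that
$$\mathbb P\{r_2\ge\varepsilon\}\lesssim L/\sqrt{n\varepsilon}.\tag{15}$$
By (14), it suffices to bound the probability of $\mathcal H=\{r_2\ge\varepsilon,\ G_{\rm MS}<\varepsilon/2\}$. On $\mathcal H$, let $\mu$ be the first 2-close model with $P(A[\mu]\setminus A)\ge\varepsilon$, and set
$$\omega_{n+1}=\frac{1\{Z\in A[\mu],\ Z\notin A^+\}}{P(A[\mu]\setminus A)}.$$
Set $\omega_{n+1}=0$ off $\mathcal H$. On $\mathcal H$, the numerator has conditional mean at least $P(A[\mu]\setminus A)-G_{\rm MS}$. Hence $\mathbb E\omega_{n+1}\ge\mathbb P(\mathcal H)/2$.

Define $\omega_i$ and $\mu_i$ in the same way, with $Z_i$ as the test point and the other $n$ points as the calibration set. Suppose $\omega_i>0$. Then $A^{(i)}=A^+$ by (F1), and $A^+[\mu_i]$ contains at least $k-1$ of the $n+1$ points. This has two consequences.

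- By (F3), the ModSel-CP gain $G^+$ at $(n+1,k)$ is at least $\varepsilon$.
- If also $\omega_j>0$, then $\mu_i$ is eligible in the definition of $\mu_j$, and conversely. So $\mu_i=\mu_j$.

Write $\mu$ for this common model, and $\xi^+$ for the variable $\xi$ at $(n+1,k)$. Whenever some $\omega_i$ is positive, (7) gives
$$\frac1{n+1}\sum_i\omega_i\le\frac{P_{n+1}(A^+[\mu]\setminus A^+)}{P(A^+[\mu]\setminus A^+)}\le2+\frac{2\xi^+}\varepsilon.$$
By exchangeability, $\mathbb P(\mathcal H)\le4\,\mathbb P\{G^+\ge\varepsilon\}+4\,\mathbb E\xi^+/\varepsilon$. Applying (14) at $(n+1,k)$ proves (15).

**Step 5: ModSel-CP-LOO.** Let $r_2^*$ and $\xi^*$ be the quantities of Step 2 at $(n,k+1)$. The event $\mathcal F=\{r_2^*<\varepsilon,\ \xi^*\le\varepsilon\}$ depends only on $\mathcal D_n$. By (15) and Markov's inequality, $\mathbb P(\mathcal F^c)\lesssim L/\sqrt{n\varepsilon}$.

Each of $A^+,A^{(1)},\dots,A^{(n+1)}$ is selected from a sample that omits at most one point of $\mathcal D_n$. Its threshold is therefore at most that of $A_{n,k+1}$. It also contains at least $k-1$ points of $\mathcal D_n$. By (13) at $(n,k+1)$, on $\mathcal F$ all these bands lie within $17\varepsilon$ of $A_{n,k+1}$.

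Thus $\mathcal F$ implies the symmetric event $\mathcal G=\{\max_id(A^{(i)},A^+)\le34\varepsilon\}$. By (6) and (12),
$$\mathbb E[G_{\rm LOO};\mathcal F]\le\mathbb P\{Z\in A^+\setminus A,\ \mathcal G\}\lesssim L\sqrt{\varepsilon/n}.$$
Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.1(b)

**Step 1: the construction.** Put
$$a=\tfrac14\min\{\alpha,1-\alpha\},\qquad p=64\varepsilon,\qquad T=\min\{\lfloor\log_2K\rfloor,\lfloor a/p\rfloor\},\qquad b=\lfloor K^{1/T}\rfloor.$$
With suitable constants in the hypotheses, $T\ge1$, $b\ge2$, $np$ is large, and $\log b\asymp L/T$ is at most a small multiple of $np$.

Let $X=(J,\sigma)$. The *block* $J\in\{0,\dots,T\}$ takes each nonzero value with probability $p$. The vector $\sigma$ is uniform on $\{0,1\}^b$ and independent of $(J,Y)$. The response is uniform on $[1,2]$ in block 0 and uniform on $[0,1]$ in the other blocks.

A model $\lambda\in\{1,\dots,b\}^T$ chooses one *option* for each nonzero block. Option $l$ *hits* a point of that block if $\sigma_l=1$, and *misses* it otherwise. Let $f_\lambda=4$ on the points it misses and $f_\lambda=0$ elsewhere. Scores then lie in $[0,1]$ for hits, in $[1,2]$ for block 0, and in $[3,4]$ for misses. Order the models lexicographically, and append copies to reach $K$ models.

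By the Chernoff and Markov inequalities, the following both hold with probability at least $1/2$:

- at most $2an$ calibration points lie outside block 0;
- at least $T/2$ nonzero blocks have a size $M\in[np/2,2np]$.

Condition on such block sizes. In each sample that the methods use, a model with $h$ hits has as its $k$th score the $(k-h)$th smallest response in block 0. Selection therefore takes, in each block, the first option with the most hits.

**Step 2: contested blocks.** Call a block *contested* if some option $l'$ would be preferred to the selected option $l$ after gaining one hit.

Take a block of size $M\in[np/2,2np]$ and add an independent point to it. The old selected option hits this point with probability $1/2$. By exchangeability, the new selected option hits it with probability
$$\frac{\mathbb E\max_{l\le b}H_l}{M+1}\ge\frac12+c\sqrt{\frac{\log b}M},$$
where the $H_l$ are independent $\mathrm{Binomial}(M+1,\frac12)$ variables. The inequality is the standard lower bound for a binomial maximum, valid when $\log b\le M$. The two selections differ only if the block is contested. So it is contested with probability at least $c\sqrt{\log b/M}$.

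Call a block *separated* if, for all $l\ne l'$, at least $M/8$ of its points are hit by $l$ and missed by $l'$. This fails with probability at most $b^2e^{-M/32}$, which is less than half the preceding bound.

The blocks are conditionally independent, and $T\asymp\min\{L,1/\varepsilon\}$. Hence some block of size at least $np/2$ is both contested and separated with probability at least
$$c\min\left\{1,\ T\sqrt{\frac{\log b}{np}}\right\}\gtrsim\min\left\{1,\sqrt{\frac{TL}{n\varepsilon}}\right\}\gtrsim\psi(\varepsilon).$$

**Step 3: the gains.** Fix such a block, with options $l$ and $l'$ as above. A test point in this block that is hit by $l'$ and missed by $l$ changes the selection to an option that hits it. Thus $G_{\rm MS}\ge p/4\ge\varepsilon$.

For ModSel-CP-LOO, consider a test point in block 0. Let $h$ be the number of hits of $\hat\lambda$, and put $m=\lceil np/16\rceil$. A calibration point missed by $\hat\lambda$ is still missed when it is left out. Leaving out a point hit by $l$ and missed by $l'$ changes the selection to an option that misses it. So at most $h-m$ of $V_1,\dots,V_n$ lie in $[0,1]$.

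In terms of the ordered responses in block 0, the cutoff rises from $Y_{(k-h)}$ to at least $Y_{(k-h+m)}$. This gap is a sum of $m$ uniform spacings, conditionally independent of the hit patterns. It is smaller than $m/(2n)$ with probability at most
$$\mathbb P\{\mathrm{Binomial}(n,m/(2n))\ge m\}\le\tfrac12.$$
Otherwise $G_{\rm LOO}\ge(1-a)\,m/(2n)\ge p/64=\varepsilon$. ∎

### B.4 Proof of Corollary 3.2

Write $\pi_j(t)=\mathbb P\{\mathrm{Binomial}(n,t)\ge j\}$. In the pure-noise problem, $\operatorname{cov}_{\rm YK}=\hat q$ and $\mathbb P\{\hat q>t\}=(1-\pi_k(t))^K$.

At $t=1-\alpha-\gamma\sqrt{2\alpha(1-\alpha)L/n}$ with fixed $\gamma>0$, binomial moderate deviations give $\pi_k(t)=K^{-\gamma^2+o(1)}$. Taking $\gamma$ on either side of 1 proves the claim for the baseline. By Theorem 3.1(a), both gains are $O_P(L^2/n)=o_P(\sqrt{L/n})$. ∎

### B.5 Proof of Theorem 3.3

**Part (a).** Let $\mathcal S$ be the set of calibration samples with $\operatorname{cov}_{\rm MS}\le\gamma$, and let $\delta$ be its probability. For $i\in\{n,n+1\}$, let $E_i$ be the event that $(Z_1,\dots,Z_{n-1},Z_i)$ lies in $\mathcal S$ and its selected band contains $Z_i$. By symmetry, $\mathbb P(E_i)=\delta k/n\ge(1-\alpha)\delta$.

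Given $Z_1,\dots,Z_{n-1}$, these two events are independent and equally likely. Jensen's inequality gives $\mathbb P(E_n\cap E_{n+1})\ge(1-\alpha)^2\delta^2$.

On their intersection, $A^+$ contains $Z_n$ or $Z_{n+1}$. Indeed, if it misses $Z_{n+1}$, then $A^+=A\ni Z_n$ by (F1). By symmetry between the two points,
$$(1-\alpha)^2\delta^2\le2\,\mathbb P\{\mathcal D_n\in\mathcal S,\ Z_{n+1}\in A^+\}\le2\gamma\delta.$$

**Part (b): the construction.** Let $X=(\zeta,U)$. Here $\zeta$ is uniform on $\mathbb F_m^{2n}$, $U$ is uniform on $\{1,\dots,n^3\}$, and $Y$ is uniform on $[0,1]$, all independently.

A model is a triple $(W,I,j)$, where $W$ is a set of $k$ feature values, $\emptyset\ne I\subseteq W$, and $0\le j\le2n$. We require that some linear combination of the vectors $\zeta$ in $I$, with all coefficients nonzero, vanishes in its first $j$ coordinates.

Number the models $1,\dots,K$ by decreasing $j$, and then by increasing maximum of $U$ over $W\setminus I$. Let $f_\lambda=-\lambda$ on $W$ and $f_\lambda=-(K+1)$ elsewhere. When the sample features are distinct, selection takes the first model whose set $W$ lies in the sample.

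**Part (b): the selected band.** Take a sample of size $N\in\{n,n+1\}$. With probability tending to one, the $U_i$ are distinct and the matrix with rows $\zeta_i$ has rank $N$. Let $j_N$ be the largest $j$ for which its first $j$ columns have rank below $N$.

Those columns have rank $N-1$, so their rows satisfy a unique linear relation up to scaling. By invariance under invertible row operations, this relation is uniformly distributed. With probability tending to one it has $(1+o(1))n/m$ zero coefficients. Its support then has fewer than $k$ points, since $\alpha m<1$.

The selected model therefore has $j=j_N$, and $I$ is this support. Among the points with zero coefficient, its band misses the $N-k$ with the largest $U_i$. The exceptional events have probability $o(1)$, so they change conditional probabilities by $o_P(1)$.

**Part (b): the coverage.** Put $R_n=j_n-(n-1)\ge0$. The calibration vectors, truncated to $n+R_n$ coordinates, are linearly independent. The truncated test vector lies in their span with probability $m^{-R_n}$.

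If it does, then $j_{n+1}>j_n$. The new relation must involve the test point, which is therefore covered.

If it does not, the relation is unchanged and the test point has coefficient zero. It is then missed exactly when $U_{n+1}$ is among the $n+1-k$ largest of $(1+o(1))n/m$ values. This has conditional probability $\alpha m+o_P(1)$.

Multiplying gives the stated miscoverage. Finally, $R_n=0$ exactly when a uniform $n\times n$ matrix over $\mathbb F_m$ is invertible, which has probability $\prod_{i=1}^n(1-m^{-i})$. ∎

## Appendix C. Proofs for the results in Section 4

### C.1 Proof of Theorem 4.1

Draw $j\le s$ further independent points. The left side of (4) is the probability that $\widehat C_s$ misses all of them. Suppose it does.

A model in $\mathcal M_s$ then acquires no new score at or below $\hat q$. A model outside $\mathcal M_s$ has at most $k-s-1+j<k$ such scores among all $n+j$ points. Hence $A_{n+j,k}=A_{n,k}$, and this band misses the $j$ new points.

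The band $A_{n+j,k}$ is a symmetric function of the $n+j$ points and contains exactly $k$ of them. The probability that it misses the last $j$ is
$$\binom{n+j-k}{j}\Big/\binom{n+j}{j}=\prod_{i=1}^j\frac{n-k+i}{n+i}.$$
This proves (4).

For (5), put $s_0=\sqrt{2\alpha n\log(1/\delta)/(1-\alpha)}$ and $u=\log(1/\delta)/s_0$, and take $j=\lceil s_0\rceil$. Since $n+1-k\le\alpha(n+1)$, the $i$th factor in (4) is at most $\alpha+(1-\alpha)(i-1)/n$. By the arithmetic–geometric mean inequality, the $j$th root of the product is at most
$$\alpha+\frac{(1-\alpha)s_0}{2n}=\alpha(1+u).$$
Markov's inequality now gives, with probability at least $1-\delta$,
$$1-\operatorname{cov}_s\le\delta^{-1/j}\alpha(1+u)\le\alpha e^{2u}.$$
This is (5). ∎

### C.2 Proof of Theorem 4.2

The upper bound follows from (4) with $j=s$ and Markov's inequality.

For the lower bound, fix $t\in(0,1-\beta)$. Take the pure-noise problem with $K=\lceil1/\pi_k(t)\rceil$, where $\pi_j$ is as in Section B.4. Then $K\to\infty$.

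The variable $\pi_k(\hat q)$ is the minimum of $K$ independent uniforms. So $K\pi_k(\hat q)$ converges in distribution to a standard exponential variable $E$. Also $\hat q\to t$ in probability, because $n^{-1}\log\pi_k$ converges to a strictly increasing function on $(0,1-\alpha)$.

The ratio of consecutive binomial probabilities is $(n-j)t/((j+1)(1-t))$. It decreases in $j$, and for $j=k+O(1)$ it tends to
$$\rho=\frac{\alpha t}{(1-\alpha)(1-t)}<1.$$
Hence $\pi_{k-s}(t)/\pi_k(t)\to\rho^{-s}$, locally uniformly in $t$.

Given $(\hat\lambda,\hat q)$, the other models are independent, and each is conditioned to have fewer than $k$ scores below $\hat q$. Therefore
$$\mathbb P\{\mathcal M_s=\{\hat\lambda\}\}=\mathbb E\left[\left(\frac{1-\pi_{k-s}(\hat q)}{1-\pi_k(\hat q)}\right)^{K-1}\right]\longrightarrow\mathbb E\,e^{-(\rho^{-s}-1)E}=\rho^s .$$
On this event the miscoverage is $1-\hat q$, which exceeds $\beta$ with probability tending to one. Letting $t\uparrow1-\beta$ proves the claim. ∎

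### C.3 Proof of Proposition 4.3

By the DKW inequality and a union bound, with probability at least $1-\delta$, all $K$ empirical score distribution functions are within $\sqrt{\log(2K/\delta)/(2n)}$ of their population versions. Since $(1-\alpha)n\le k\le(1-\alpha)n+2$, every $\lambda\in\mathcal M_s$ then satisfies
$$Q_{1-\alpha-\Delta}(\lambda)\le S^\lambda_{(k-s)}\le\hat q=\min_\mu S^\mu_{(k)}\le\min_\mu Q_{1-\alpha+\Delta}(\mu).$$
Thus $\mathcal M_s\subseteq\Lambda_*(\Delta)$. Since $\hat\lambda\in\mathcal M_s$, the triangle inequality completes the proof. ∎
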